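\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{A Noise Dichotomy for the Learnability\\ of Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke and Wang proved that a class of mean reward functions is learnable under arbitrary bounded noise exactly when its generalized maximin volume is positive at every accuracy. Without noise this is false, and learnability can even be undecidable. We determine exactly which noise the characterization needs.

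Fix any family of reward distributions under which two arms can be compared. If the distributions with mean bounded away from the maximum are uniformly dominated by a single measure, then the volume characterizes learnability for every model class over the family. Otherwise the volume fails, and so does every other criterion with finitely many countable quantifiers, already for countable classes on countably many arms. For additive noise, the first case holds if and only if the noise has a density.

We also find both ends of the range of query complexities for a given volume $\gamma$, up to absolute constants. At constant confidence and small $\gamma$, the smallest is given by a R\'enyi radius of the noise family. Under arbitrary bounded noise, the largest is $\Theta(\alpha^{-2}\log\frac1\delta\,(\frac1\gamma+(\log\log\frac1\delta)^2))$.
\end{abstract}

\section{Introduction}

A bandit learner pulls arms, observes random rewards, and must name an arm whose mean is close to the best. Whether this can be done with a bounded number of pulls depends on the class of models that the learner knows in advance. General complexity measures for this question include the haystack dimension \citep{amin} and the decision-estimation coefficient \citep{foster}.

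The answer also depends on the noise. \citet{hy} gave a noiseless class whose learnability is independent of ZFC, and asked whether enough noise restores a simple characterization. \citet{hw} showed that it does for arbitrary bounded noise, binary noise, Gaussian noise and arbitrary noise of a given variance. They remarked that their argument extends to many other laws, such as those with Lipschitz densities. \citet{chen} obtained the same characterization for classes within bounded Kullback--Leibler divergence of a reference model. All of these are sufficient conditions. They do not say how noisy a problem has to be, or whether another criterion takes over when there is less noise. This paper answers both questions.

We use the following setting. A model $M$ is a Markov kernel that gives each arm $\pi\in\Pi$ a reward law $M(\pi)$ on $\RR$, with mean $f^M(\pi)\in[0,1]$. Its set of $\alpha$-optimal arms is
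\[
G_\alpha(M)=\{\pi:\ \textstyle\sup_{\pi^*}f^M(\pi^*)-f^M(\pi)\le\alpha\}.
\]
Learners are measurable, may be randomized, and are defined on all reward histories. For a nonempty model class $\cM$, the query complexity $QC(\cM,\alpha,\delta)$ is the least $T$ such that some learner with at most $T$ pulls outputs an arm of $G_\alpha(M)$ with probability at least $1-\delta$ under every $M\in\cM$. The class is \emph{learnable} if this is finite for all $\alpha,\delta\in(0,1)$. The \emph{generalized maximin volume} of \citet{hw} is
\[
\gamma_{\cM,\alpha}=\sup_{p\in\Delta(\Pi)}\ \inf_{M\in\cM}\ p(G_\alpha(M)).
\]
It depends only on the class $\cF$ of mean functions, so we also write $\gamma_{\cF,\alpha}$.

A \emph{noise family} is a set $\cP$ of laws on $\RR$ whose set of means is $[0,1]$. A model class is \emph{over} $\cP$ if all its reward laws lie in $\cP$. When $\cP$ has one law for each mean, such classes are function classes observed through that noise. Two properties of $\cP$ will matter.

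First, $\cP$ is \emph{comparable} if the class of all two-armed models over $\cP$ is learnable. That class has volume at least $1/2$, so the volume cannot characterize learnability without this property. It holds whenever the rewards are uniformly integrable, by clipping and Hoeffding's inequality.

Second, a set $\cW$ of laws is \emph{uniformly dominated} if there is a probability measure $Q$ such that
\[
\forall\varepsilon>0\ \ \exists\eta>0:\qquad Q(B)\le\eta\ \Longrightarrow\ P(B)\le\varepsilon\quad\text{for all }P\in\cW\text{ and Borel }B.
\]
Let $\cP_\alpha$ consist of the laws in $\cP$ with mean less than $1-\alpha$. We call $\cP$ \emph{diffuse} if $\cP_\alpha$ is uniformly dominated for every $\alpha\in(0,1)$.

\begin{theorem}\label{main}
Let $\cP$ be a comparable noise family.
\begin{enumerate}
\item[(i)] If $\cP$ is diffuse, then a model class $\cM$ over $\cP$, on any arm set, is learnable if and only if $\gamma_{\cM,\alpha}>0$ for all $\alpha\in(0,1)$.
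\item[(ii)] If $\cP$ is not diffuse, then some learnable class over $\cP$ has $\gamma_{\cM,\alpha}=0$ for some $\alpha$. Moreover, no criterion of finite rank characterizes learnability over $\cP$, even for countable classes on the arm set $\NN$.
\end{enumerate}
\end{theorem}

So the volume characterizes learnability over $\cP$ if and only if $\cP$ is comparable and diffuse. A criterion has finite rank if it can be written with finitely many countable quantifiers (Definition~\ref{rank}); positivity of the volume needs five. Theorem~\ref{main} contains the characterization of \citet{hw}, as we show in Corollary~\ref{unknown}.

Part (ii) differs from the known obstructions, which concern noiseless rewards. The example of \citet{hy} depends on the cardinality of the continuum. \citet{brukhim} rule out dimensions of finite character, a notion that does not cover the volume itself.

Our other results are as follows.
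\begin{itemize}
\item For additive noise, case (i) holds exactly when the noise has a Lebesgue density. No smoothness and no variance are needed.
\item For every noise family, we find the smallest query complexity at constant confidence among classes of small volume $\gamma$. It can be far below $\log\frac1\gamma$, even for bounded noise with a density.
\item For arbitrary bounded noise, the largest query complexity among classes with $\gamma_{\cF,\alpha/2}=\gamma$ is
\[
\Theta\left(\frac{\log(1/\delta)}{\alpha^2}\left(\frac1\gamma+\Big(\log\log\frac1\delta\Big)^2\right)\right).
\]
The bound of \citet{hw} is $O\big(\frac{1}{\gamma\alpha^2}\log\frac1\delta\log\frac{1}{\gamma\delta}\big)$.
\end{itemize}

Section~\ref{sec:char} proves Theorem~\ref{main}. Section~\ref{sec:qc} treats query complexity, and Section~\ref{sec:ext} applies the results to concrete noise models. Auxiliary facts are collected in the appendix. Logarithms are natural unless a base is shown.

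\section{Characterization of Learnability}\label{sec:char}

Theorems~\ref{upper} and~\ref{lower} give part (i) of Theorem~\ref{main}, and Theorem~\ref{impossible} gives part (ii). The upper bound is the sample-and-compare argument of \citet{hw}, in a form that we will reuse.

\begin{theorem}[Upper bound]\label{upper}
Let $\cM$ be a class over a comparable family. Suppose that for each $\alpha\in(0,1)$, some learner with a bounded number of pulls outputs an $\alpha$-optimal arm with probability at least $c_\alpha>0$ under every $M\in\cM$. Then $\cM$ is learnable. In particular, $\cM$ is learnable if $\gamma_{\cM,\alpha}>0$ for all $\alpha$.
\end{theorem}

\begin{proof}
Run the learner for accuracy $\alpha/2$ independently $m=\lceil\log(2/\delta)/c_{\alpha/2}\rceil$ times. With probability at least $1-\delta/2$, one of the outputs is $\alpha/2$-optimal. Scan the outputs in order, and compare each with the current winner using the two-armed learner with accuracy $\alpha/(2m)$ and failure probability $\delta/(2m)$. With probability at least $1-\delta/2$, the last winner is within $\alpha/2$ of the best output. For the final claim, use the learner that makes no pulls and samples from a distribution witnessing $\gamma_{\cM,\alpha}>0$.
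\end{proof}

For the lower bound we run the learner on artificial rewards, as do \citet{hw} and \citet{chen}. Likelihood ratios and Kullback--Leibler divergences may be unbounded here, so we compare the two runs through the affinity
\[
A_s(P,Q)=\int (dP)^{1-s}(dQ)^s\in[0,1],\qquad s\in(0,1).
\]
For every event $B$, H\"older's inequality gives
\begin{equation}\label{holder}
A_s(P,Q)\le P(B)^{1-s}Q(B)^s+P(B^c)^{1-s}.
\end{equation}

\begin{lemma}\label{key}
Let $\cM$ be any model class and $\overline M$ any Markov kernel from $\Pi$ to $\RR$. Suppose that $\kappa\in[0,1]$ satisfies $A_s(M(\pi),\overline M(\pi))\ge\kappa$ for all $M\in\cM$ and $\pi\notin G_\alpha(M)$. If $T=QC(\cM,\alpha,\delta)$ is finite, then
\begin{equation}\label{keyineq}
\big((T+1)\gamma_{\cM,\alpha}\big)^s+\delta^{1-s}\ \ge\ \kappa^T .
\end{equation}
\end{lemma}

\begin{proof}
Take a successful learner that makes exactly $T$ pulls $\pi_1,\dots,\pi_T$, and call its output $\pi_{T+1}$. Let $\QQ$ be the law of its transcript under $\overline M$. Let $p$ be the average of the laws of $\pi_1,\dots,\pi_{T+1}$ under $\QQ$.

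Fix $M\in\cM$ and put $G=G_\alpha(M)$. Let $M'$ equal $\overline M$ on $G$ and $M$ elsewhere, and let $\PP$ be the law of the transcript under $M'$. Let $B$ be the event that $\pi_t\in G$ for some $t\le T+1$. The runs under $M$ and $M'$ agree until an arm of $G$ is chosen, so $\PP(B^c)\le\delta$. A union bound gives $\QQ(B)\le(T+1)p(G)$.

Relative to the transcript law under $(M'+\overline M)/2$, the densities of $\PP$ and $\QQ$ are products of one-round reward densities. Also $A_s(M'(\pi),\overline M(\pi))\ge\kappa$ for every arm $\pi$. Integrating out the rounds from last to first therefore gives $A_s(\PP,\QQ)\ge\kappa^T$. By \eqref{holder},
\[
\kappa^T\le\big((T+1)p(G_\alpha(M))\big)^s+\delta^{1-s}.
\]
Since $p$ does not depend on $M$, we may take the infimum over $M$.
\end{proof}

For a noise family $\cP$, define
\[
\kappa_\alpha(s)=\sup_Q\ \inf_{P\in\cP_\alpha}A_s(P,Q),
\]
where $Q$ ranges over probability measures on $\RR$. The quantity $-\frac1s\log\kappa_\alpha(s)$ is the R\'enyi radius of $\cP_\alpha$ of order $1-s$. Its connection with uniform domination is known in information theory \citep{augustin,nak}. An arm that is not $\alpha$-optimal has mean less than $1-\alpha$. Hence \eqref{keyineq} holds with $\kappa=\kappa_\alpha(s)$ for every class over $\cP$.

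\begin{theorem}[Lower bound]\label{lower}
If $\cM$ is a learnable class over a diffuse family, then $\gamma_{\cM,\alpha}>0$ for all $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
Let $Q$ dominate $\cP_\alpha$ uniformly, and let $\eta$ correspond to $\varepsilon$ in the definition. Each $P\in\cP_\alpha$ has a density $g=dP/dQ$. Markov's inequality gives $Q(g>1/\eta)\le\eta$, so $P(g>1/\eta)\le\varepsilon$. Thus
\[
A_s(P,Q)=\EE_P[g^{-s}]\ge(1-\varepsilon)\eta^s .
\]
Since $\varepsilon$ is arbitrary, $\kappa_\alpha(s)\to1$ as $s\to0$. Let $T=QC(\cM,\alpha,1/2)$. If $\gamma_{\cM,\alpha}=0$, then \eqref{keyineq} gives $\kappa_\alpha(s)^T\le2^{s-1}$ for all $s$, which is false for small $s$.
\end{proof}

\begin{remark}\label{kl}
If $\mathrm{KL}(M(\pi)\|\overline M(\pi))\le C$ for all $M$ and $\pi$, then Jensen's inequality allows $\kappa=e^{-sC}$ in Lemma~\ref{key}. This recovers the necessity of positive volume under the assumption of \citet{chen}.
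\end{remark}

We now turn to families that are not diffuse. A countable class $\{M_1,M_2,\dots\}$ on the arm set $\NN$ is a table $(M_i(\pi))_{i,\pi\in\NN}$ with entries in $\cP$. A \emph{criterion} is a set of such tables.

\begin{definition}[Rank]\label{rank}
A subset of a countable product has rank $0$ if membership depends on a fixed finite set of coordinates. It has rank at most $k+1$ if it is a countable union or a countable intersection of sets of rank at most $k$.
\end{definition}

The test at rank $0$ is arbitrary, and need not be computable or measurable. Finiteness of the fat-shattering, Littlestone or eluder dimension is a criterion of finite rank. So is positivity of any quantity built from functions of finitely many entries by a bounded number of nested countable suprema, infima and limits. On $\NN$, the volume is positive exactly when some finite set meets every $G_\alpha(M)$ \citep{hw2}. The volume criterion therefore reads
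\[
\forall j\ \exists n\ \forall i\ \exists\pi\le n\ \forall\pi':\quad f^{M_i}(\pi')-f^{M_i}(\pi)\le 1/j,
\]
and has rank at most five. Counting quantifiers is a standard way to classify notions of learnability in inductive inference; see \citet{beros}.

\begin{theorem}[Impossibility]\label{impossible}
Let $\cP$ be comparable and not diffuse. Then some learnable class over $\cP$ has volume zero at some accuracy, and the set of learnable tables does not have finite rank.
\end{theorem}

\begin{proof}
Fix $\alpha$ such that $\cP_\alpha$ is not uniformly dominated. Lemma~\ref{disjoint} gives $c>0$, laws $P_1,P_2,\dots\in\cP_\alpha$ and disjoint Borel sets $B_n$ with $P_n(B_n)\ge c$. To \emph{decode} a reward means to return the index $n$ of the set $B_n$ that contains it, or $1$ if there is none. Let $P_-,P_+\in\cP$ have means $0$ and $1$.

The first claim uses an informative arm, as in \citet{brukhim}. The arms are $u,h_1,h_2,\dots$. In the $n$th model, $u$ has law $P_n$, $h_n$ has law $P_+$, and the other arms have law $P_-$. Only $h_n$ is $\alpha$-optimal, so the volume is zero. Decoding one pull of $u$ finds $h_n$ with probability at least $c$, so the class is learnable by Theorem~\ref{upper}.

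For the second claim, let $S\subseteq\{0,1\}^\NN$ have rank at most $k$, where $k\ge1$. After inserting dummy quantifiers, there are sets $C(x_1,y_1,\dots,x_k,y_k)$ of rank $0$, indexed by $\NN^{2k}$, such that
\begin{equation}\label{game}
z\in S\iff\exists x_1\forall y_1\cdots\exists x_k\forall y_k:\ z\in C(x_1,y_1,\dots,x_k,y_k).
\end{equation}
We construct a class $\cM^z$ that is learnable exactly when $z\in S$.

\emph{Construction.} There is a probe arm for each sequence $u\in\NN^1\cup\dots\cup\NN^k$, a terminal arm $t_x$ for each $x\in\NN^k$, and a spare arm $h_n$ for each $n\in\NN$. For a map $\sigma$ from probe arms to $\NN$, write
\[
C_\sigma(x)=C\big(x_1,\sigma(x_1),x_2,\sigma(x_1,x_2),\dots,x_k,\sigma(x_1,\dots,x_k)\big).
\]
The model $M^z_{\sigma,n}$ is defined as follows:
\begin{itemize}
\item the probe arm $u$ has law $P_{\sigma(u)}$;
\item the terminal arm $t_x$ has law $P_+$ if $z\in C_\sigma(x)$, and law $P_-$ otherwise;
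\item the spare arm $h_n$ has law $P_+$, and the other spare arms have law $P_-$.
\end{itemize}
Let $\cM^z$ contain these models for all $n$ and all $\sigma$ that equal $1$ outside a finite set. The arms and the pairs $(\sigma,n)$ form countable sets, which we enumerate independently of $z$. Then $\cM^z$ is a table, and each of its entries depends on finitely many bits of $z$.

\emph{If $z\in S$, the class is learnable.} The learner follows a winning strategy for the existential player in \eqref{game}. After choosing $x_j$, it pulls the probe arm $(x_1,\dots,x_j)$ and takes the decoded reward as $y_j$. At the end it outputs $t_x$. With probability at least $c^k$, every $y_j$ equals $\sigma(x_1,\dots,x_j)$. In that case $z\in C_\sigma(x)$, and $t_x$ has mean $1$. Theorem~\ref{upper} applies.

\emph{If $z\notin S$, the class is not learnable.} The negation of \eqref{game} provides a map $\sigma^*$ with $z\notin C_{\sigma^*}(x)$ for all $x$. Let $M^*$ give each probe arm $u$ the law $P_{\sigma^*(u)}$, and all other arms the law $P_-$. Run any learner with a bounded number of pulls on $M^*$. Since there are countably many arms, some finite set $H$ contains all its pulls and its output with probability at least $3/4$. Enlarge $H$ so that it contains every prefix of $x$ whenever it contains $t_x$.

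Let $\sigma$ equal $\sigma^*$ on the probe arms in $H$ and $1$ elsewhere, and choose $n$ with $h_n\notin H$. The model $M^z_{\sigma,n}\in\cM^z$ agrees with $M^*$ on $H$, so under this model the learner also stays in $H$ with probability at least $3/4$. Every arm of $H$ has mean less than $1-\alpha$, while $h_n$ has mean $1$. Hence $QC(\cM^z,\alpha,1/2)=\infty$.

\emph{Conclusion.} Preimages under $z\mapsto\cM^z$ preserve rank $0$, unions and intersections. If the set of learnable tables had rank at most $r$, then every $S$ of finite rank would have rank at most $r$. This contradicts Lemma~\ref{borel}.
\end{proof}

\section{Optimal Query Complexity}\label{sec:qc}

The volume does not determine the query complexity. \citet{hw} show that, up to logarithmic factors, all values between $\log\frac1\gamma$ and $\frac1\gamma$ occur. In this section we find the two ends of the range up to absolute constants.

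\subsection{The smallest query complexity}

The next theorem shows that Lemma~\ref{key} is tight for every noise family.

\begin{theorem}\label{smallest}
Let $\cP$ be any noise family, $\alpha\in(0,1)$, and $K\ge e^8$ an integer. Put $s=4/\log K$ and $E=-\log\kappa_\alpha(s)$. Then $E\in(0,\infty]$, and the following hold.
\begin{enumerate}
\item[(a)] Every class over $\cP$ with $\gamma_{\cM,\alpha}\le1/K$ has $QC(\cM,\alpha,1/4)\ge\min\{\sqrt K-1,\ 0.4/E\}$.
\item[(b)] Some finite class over $\cP$ with $\gamma_{\cM,\alpha}=1/K$ has $QC(\cM,\alpha,1/4)\le1+11/E$.
\end{enumerate}
For $K\ge K_0(\cP,\alpha)$, the smallest query complexity at volume $1/K$ is therefore $\Theta(1+1/E)$, with absolute constants.
\end{theorem}

\begin{proof}
Since $s\le1/2$, Jensen's inequality gives $A_s\le A_{1/2}^{2s}$, so $\kappa_\alpha(s)\le\kappa_\alpha(1/2)^{2s}$. The set $\cP_\alpha$ contains two distinct laws, so the triangle inequality for Hellinger distance gives $\kappa_\alpha(1/2)<1$. Thus $E>0$, and $1/E=O(\log K)$ for fixed $\cP$ and $\alpha$. A class of volume $1/K$ also needs at least one pull. So the last claim follows from (a) and (b).

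(a) Let $T=QC(\cM,\alpha,1/4)$. If $T+1\le\sqrt K$, then \eqref{keyineq} gives
\[
\kappa_\alpha(s)^T\le K^{-s/2}+4^{s-1}\le e^{-2}+\tfrac12\le e^{-0.4}.
\]

(b) We use the random coding argument of \citet{gallager}. Let $T=\lfloor11/E\rfloor+1$, so that $\kappa_\alpha(s)^T<e^{-11}$. By Lemma~\ref{renyi}, there is a finitely supported distribution $\mu$ on $\cP_\alpha$ such that
\[
I=\int\Big(\sum_P\mu(P)(dP)^{1-s}\Big)^{1/(1-s)}\qquad\text{satisfies}\qquad I^T\le e^{-11}.
\]
Draw $2K$ codewords independently, each a list of $T$ laws sampled independently from $\mu$. Let $g_j$ be the density of the product of the laws in codeword $j$, relative to a common product measure. Decode by maximum likelihood, and put $\rho=s/(1-s)\le\min\{1,2s\}$.

Under codeword $j$, the indicator of an error is at most $(\sum_{i\ne j}(g_i/g_j)^{1-s})^\rho$. By independence and Jensen's inequality, the expected error probability is at most
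\[
\int\EE[g_j^{1-s}]\Big(\sum_{i\ne j}\EE[g_i^{1-s}]\Big)^\rho\le(2K)^\rho I^T\le2e^8e^{-11}.
\]
Fix a code whose average error is at most $2e^{-3}$, and keep its best $K$ codewords. Each of them has error at most $4e^{-3}<1/4$.

The class has $T$ probe arms and $K$ further arms. In model $j$, the probe arms carry the laws of codeword $j$, the $j$th further arm has mean $1$, and the rest have mean $0$. Each model has a single $\alpha$-optimal arm, and these arms are distinct, so the volume is $1/K$. The learner pulls each probe arm once and decodes.
\end{proof}

\subsection{The largest query complexity}

We return to the setting of \citet{hw}. Let $QC(\cF,\alpha,\delta)$ be the query complexity of the class of all models with rewards in $[0,1]$ and mean function in $\cF$. Throughout this subsection, $\delta\le1/4$ and $L=\log(1/\delta)$.

The closest results concern infinite-armed bandits with a fraction $\gamma$ of good arms. There \citet{aziz} prove a lower bound of order $L/(\gamma\alpha^2)$. \citet{gs} achieve $O(L\log(1/\gamma)/(\gamma\alpha^2))$ pulls in expectation. For a hard budget, they find the rate $L\log^2L$ and its leading constant as $\delta\to0$ with the other parameters fixed. Our bounds are for a hard budget and are uniform in all three parameters.

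Algorithm 1 combines median elimination on small samples \citep{ren}, a quantile estimate \citep{gs}, and the decreasing rejection thresholds of \citet{gm}.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1.} Input: $0<\beta<\alpha<1$ and $\delta$.

Set $\gamma=\gamma_{\cF,\beta}$, $\varepsilon=(\alpha-\beta)/5$, $m=\lceil\log(5/\delta)\rceil$, $J=\lceil\log_2m\rceil$, $\Delta=\varepsilon/J$ and $n=\lceil8/\Delta^2\rceil$. Choose $p$ that gives mass at least $\gamma/2$ to the $\beta$-optimal arms of every $f\in\cF$.

To draw a \emph{candidate}, sample $\lceil12/\gamma\rceil$ arms from $p$ and run median elimination on them with accuracy $\varepsilon$ and failure probability $0.005$.
\begin{enumerate}
\item Draw $50m+1$ candidates and pull each $\lceil3/\varepsilon^2\rceil$ times. Let $\tau$ be the median of their empirical means.
\item Run up to $3m$ trials. Each trial draws a new candidate and tests it in stages $j=1,\dots,J$. Stage $j$ makes $2^jn$ fresh pulls and rejects the candidate if their mean is below $\tau-\varepsilon-j\Delta$.
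\item Output the first candidate that passes all stages. Stop with an arbitrary arm if none does, or if the stages would use more than $18mn$ pulls in total.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Upper bound]\label{qcupper}
For every $\cF$ and $0<\beta<\alpha<1$ with $\gamma_{\cF,\beta}>0$,
\[
QC(\cF,\alpha,\delta)=O\left(\frac{L}{(\alpha-\beta)^2}\Big(\frac1{\gamma_{\cF,\beta}}+\log^2L\Big)\right).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{median}, Algorithm 1 always makes $O(m/(\gamma\varepsilon^2)+mn)$ pulls, which is the stated bound. Let $f$ be the true mean function and $v=\sup f$. A candidate has mean at least $v-\beta-\varepsilon$ with probability at least $1-e^{-6}-0.005>0.99$.

Let $Y$ be one empirical mean from step 1. By Hoeffding's inequality, it is within $\varepsilon$ of its candidate's mean with probability at least $0.99$. So $\PP(Y<v-\beta-2\varepsilon)\le0.02$. Let $q$ be the largest number with $\PP(Y\ge q)\ge0.4$, so that $\PP(Y>q)\le0.4$. A second use of Hoeffding's inequality gives
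\[
v-\beta-2\varepsilon\le\tau\le q
\]
with probability at least $1-2e^{-m}$. Condition on such a $\tau$. A new candidate then has mean at least $\tau-\varepsilon$ with probability at least $0.39$.

For the analysis, sample all $J$ stages of all $3m$ trials. Call a stage \emph{inaccurate} if its empirical mean differs from the true mean by at least $\Delta/2$. Given the candidate, the stages are independent, and stage $j$ is inaccurate with probability at most $2e^{-4\cdot2^j}$. Let $W$ be the sum of $2^j$ over the inaccurate stages of a trial. For every candidate,
\[
\PP(W>0)<0.001,\qquad \EE e^W\le\prod_{j\ge1}\big(1+2e^{-3\cdot2^j}\big)\le e^{0.01}.
\]
A candidate with mean at least $\tau-\varepsilon$ and $W=0$ passes, so each trial succeeds with probability at least $1/3$. Each of the following events therefore fails with probability at most $e^{-m}$:
\begin{itemize}
\item some trial succeeds;
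\item the values of $W$ over all trials sum to at most $2m$ (by Markov's inequality for the exponential);
\item stage $J$ is accurate in every trial (since $2^J\ge m$ and $6me^{-4m}\le e^{-m}$).
\end{itemize}

Assume all three. If a candidate is rejected at stage $j\ge2$, its empirical means at stages $j-1$ and $j$ differ by more than $\Delta$. One of these stages is inaccurate, so $W\ge2^{j-1}$. Hence the stages of a rejected trial use at most $(2+4W)n$ pulls. Those of a successful trial use at most $2^{J+1}n\le4mn$. The total is at most $(6m+8m+4m)n$, so the algorithm reaches its first successful trial. The output has mean at least $\tau-2\varepsilon-\Delta/2\ge v-\alpha$. The total failure probability is at most $5e^{-m}\le\delta$.
\end{proof}

The matching lower bound uses an idea of \citet{gs}: each arm should appear to deteriorate slowly as it is pulled. We implement it by one change of variables, which gives a bound at every finite budget.

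\begin{theorem}[Lower bound]\label{qclower}
For all $\alpha,\gamma\in(0,1/8]$ there is a class $\cF$ with $\gamma_{\cF,\alpha/2}=\gamma$ such that, for every $\delta\le1/4$,
\[
QC(\cF,\alpha,\delta)=\Omega\left(\frac{L}{\alpha^2}\Big(\frac1\gamma+\log^2L\Big)\right).
\]
\end{theorem}

\begin{proof}
Let $\Pi=[0,1)$. Let $\cF$ contain every $f:\Pi\to[0,1]$ that is constant on each of $K$ equal intervals, for some $K$, and whose $\alpha/2$-optimal arms have Lebesgue measure at least $\gamma$. We call the intervals cells. The uniform distribution shows that $\gamma_{\cF,\alpha/2}\ge\gamma$. For any $p$, the indicator of its $\lceil\gamma K\rceil$ lightest cells lies in $\cF$, and letting $K\to\infty$ gives equality.

Take a successful learner with exactly $T$ pulls. We give the $K$ cells independent random means and use Bernoulli rewards. The bounds below do not depend on $K$ and hold for each value of the learner's random seed, so we treat the learner as deterministic. Let $n_j$ be its number of pulls in cell $j$, let $r_{j,i}$ be the $i$th reward there, and let $o$ be the cell of its output.

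Each of the two bounds uses a reference experiment. If $r_{j,i}$ has conditional mean $a$ in that experiment, put
\[
\xi_{j,i}=\frac{r_{j,i}-a}{a(1-a)},\qquad S_{j,k}=\sum_{i\le\min(k,n_j)}\xi_{j,i}.
\]
All means will lie in $[1/4,3/4]$, and $\EE$ will denote expectation in the reference experiment. By Lemma~\ref{bern} and orthogonality of martingale differences,
\begin{equation}\label{second}
\EE\sum_jS_{j,k}^2\le6T\quad\text{for every }k,\qquad\text{and so}\qquad\EE|S_{o,T}|\le\sqrt{6T}.
\end{equation}

\emph{The term $1/\gamma$.} Give each cell mean $1/2+2\alpha$ with probability $2\gamma$, and mean $1/2$ otherwise. With probability tending to one as $K\to\infty$, the resulting function is in $\cF$ and the cells of mean $1/2$ are not $\alpha$-optimal. In the reference experiment all rewards are $\Ber(1/2)$. Let $\Lambda_j$ be the likelihood ratio of mean $1/2+2\alpha$ to mean $1/2$ for the rewards of cell $j$. The probability that cell $o$ has mean $1/2$ equals
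\[
(1-2\gamma)\,\EE\prod_{j\ne o}(1-2\gamma+2\gamma\Lambda_j)\ \ge\ \frac34\exp\Big(2\gamma\,\EE\sum_{j\ne o}\log\Lambda_j\Big),
\]
where we used the weighted AM--GM inequality and Jensen's inequality. Lemma~\ref{bern} gives $\log\Lambda_j\ge2\alpha S_{j,T}-64\alpha^2n_j$. Since $\EE\sum_jS_{j,T}=0$, \eqref{second} yields
\[
\EE\sum_{j\ne o}\log\Lambda_j\ge-2\alpha\sqrt{6T}-64\alpha^2T\ge-1-70\alpha^2T.
\]
Letting $K\to\infty$ gives $\delta\ge\frac12e^{-140\gamma\alpha^2T}$, so $T\ge L/(280\gamma\alpha^2)$. This proves the theorem for $L\le64$.

\emph{The term $\log^2L$.} Assume $L>64$, and put $w=3\alpha$ and $J=\log(L/8)\ge\frac12\log L$. Give cell $j$ the mean $1/4+V_j$, with $V_j$ uniform on $[0,w]$. With probability tending to one, at least an eighth of the cells have $V_j>5w/6$. The function is then in $\cF$, and the learner fails if $V_o\le w/2$.

Let $x_0=Te^{-J}$ and define
\[
\lambda(x)=1\quad\text{on }[0,x_0],\qquad \lambda(x)=\frac12+\frac{\log(T/x)}{2J}\quad\text{on }[x_0,T].
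\]
In the reference experiment, the variables $U_j$ are independent and uniform on $[0,w]$, and the $i$th pull of cell $j$ has mean $1/4+\lambda(i)U_j$.

Put $c_o=1/2$ and $c_j=\lambda(n_j)$ for $j\ne o$. These numbers are determined by the reward sequence. For each fixed reward sequence, restrict the integral over $V_j$ to $[0,c_jw]$ and substitute $V_j=c_jU_j$. Summing over the sequences gives
\begin{gather*}
\PP(V_o\le w/2)\ge\EE e^Z\ge e^{\EE Z},\quad\text{where}\\
Z=\sum_j\log c_j+\sum_j\sum_{i\le n_j}\log\frac{\Ber_{1/4+c_jU_j}(r_{j,i})}{\Ber_{1/4+\lambda(i)U_j}(r_{j,i})}.
\end{gather*}
By Lemma~\ref{bern},
\begin{equation}\label{three}
Z\ge\sum_j\log c_j+\sum_jU_j\sum_{i\le n_j}(c_j-\lambda(i))\xi_{j,i}-16w^2\sum_j\sum_{i\le n_j}(c_j-\lambda(i))^2 .
\end{equation}
We bound the three terms, writing $y=w\sqrt T/J$.

At most $T/x_0=e^J$ cells have $n_j>x_0$. So the first term is at least $-(e^J+1)\log2\ge-2e^J$.

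For the third term, $|c_j-\lambda(i)|\le\log(n_j/i)/(2J)$ when $j\ne o$, and $|c_o-\lambda(i)|\le\log(T/i)/(2J)$. Since $\sum_{i\le n}\log^2(n/i)\le\int_0^n\log^2(n/x)\,dx=2n$, the double sum is at most $T/J^2$. So the third term is at least $-16y^2$.

For the second term, summation by parts gives
\[
\sum_{i\le n_j}(c_j-\lambda(i))\xi_{j,i}=(c_j-\lambda(n_j))S_{j,T}-\sum_{1\le k<n_j}(\lambda(k)-\lambda(k+1))S_{j,k}.
\]
The first summand vanishes unless $j=o$. At most $T/(k+1)$ cells have $n_j>k$, so Cauchy--Schwarz and \eqref{second} give
\[
\EE\sum_{j:\,n_j>k}|S_{j,k}|\le\frac{\sqrt6\,T}{\sqrt{k+1}}.
\]
In addition,
\[
\sum_{k=1}^{T-1}\frac{\lambda(k)-\lambda(k+1)}{\sqrt{k+1}}\le\int_{x_0}^\infty\frac{dx}{2Jx^{3/2}}=\frac1{J\sqrt{x_0}}.
\]
Using $J\le e^{J/2}$, the expected absolute value of the second term of \eqref{three} is therefore at most
\[
\frac w2\sqrt{6T}+\frac{\sqrt6\,wT}{J\sqrt{x_0}}=\sqrt6\,y\Big(\frac J2+e^{J/2}\Big)\le4ye^{J/2}\le2y^2+2e^J.
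\]

Altogether $\EE Z\ge-4e^J-18y^2=-L/2-18y^2$. Letting $K\to\infty$ gives $L\le L/2+18y^2$. Hence $T\ge LJ^2/(36w^2)\ge L\log^2L/(1296\alpha^2)$.
\end{proof}

\section{Extension to Unknown and Additive Noise}\label{sec:ext}

We first consider noise that the learner knows only to lie in a given family. Here it is enough that part of the family is diffuse.

\begin{corollary}\label{unknown}
Let $\cP$ be comparable, and suppose that it contains a diffuse family $(P_\theta)_{\theta\in[0,1]}$, where $P_\theta$ has mean $\theta$ and is measurable in $\theta$. For any class $\cF$ of measurable functions, the class of all models over $\cP$ with mean function in $\cF$ is learnable if and only if $\gamma_{\cF,\alpha}>0$ for all $\alpha\in(0,1)$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{upper}. For necessity, apply Theorem~\ref{lower} to the subclass $\{\pi\mapsto P_{f(\pi)}:f\in\cF\}$, which has the same volume.
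\end{proof}

The Bernoulli laws are uniformly dominated by $\Ber(1/2)$. Taking $\cP$ to be all laws on $[0,1]$ gives Theorem 1 of \citet{hw}. For additive noise, the dichotomy takes a simple form.

\begin{corollary}\label{additive}
Let the rewards be $f(\pi)+\xi$, where $\xi$ has a fixed law $\nu$ of mean zero. If $\nu$ has a Lebesgue density, then $\cF$ is learnable if and only if $\gamma_{\cF,\alpha}>0$ for all $\alpha\in(0,1)$. Otherwise no criterion of finite rank characterizes the learnable countable function classes on $\NN$.
\end{corollary}

\begin{proof}
The shifts $P_\theta$ of $\nu$ by $\theta\in[0,1]$ have uniformly integrable rewards, so they form a comparable family.

Suppose that $\nu$ has a density, let $Q$ be the standard Gaussian, and fix $\varepsilon>0$. Some bounded interval has mass at least $1-\varepsilon/2$ under every $P_\theta$. On this interval, Lebesgue measure is at most a constant times $Q$. By absolute continuity and translation invariance, sets of small enough Lebesgue measure have mass at most $\varepsilon/2$ under every $P_\theta$. So the family is diffuse.

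Otherwise $\nu(N)>0$ for some Borel set $N$ of Lebesgue measure zero. For any $Q$, Fubini's theorem gives $\int Q(N+\theta)\,d\theta=0$. So some $\theta\in[0,1/2)$ has $Q(N+\theta)=0$, while $P_\theta(N+\theta)=\nu(N)$. The family is not diffuse. In both cases Theorem~\ref{main} applies.
\end{proof}

For instance, Gaussian noise that is switched off with any positive probability falls in the second case. So does atomless noise supported on the middle-thirds Cantor set, after centering. Our last example falls in the first case, but outside the reach of the Kullback--Leibler condition.

\begin{example}[A peaked density]
Fix $b,\alpha\in(0,1)$. Let $\xi=\pm e^{-V}$ with an independent fair sign, where $\PP(V>v)=v^{-b}$ for $v\ge1$. This noise is bounded and has a density $g(x)\le1/|x|$. For $Q$ uniform on $[-1,2]$,
\[
A_s(P_\theta,Q)\ge3^{-s}\,\EE e^{-sV}\ge3^{-s}\big(1-\EE\min\{1,sV\}\big)=1-O(s^b).
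\]
Conversely, put $r=e^{-2/s}$. For any $Q$, averaging over $\theta$ gives some $\theta\in[0,1-\alpha)$ with $Q([\theta-r,\theta+r])\le2r/(1-\alpha)$. This interval has $P_\theta$-mass $a=(s/2)^b$. For small $s$, \eqref{holder} gives
\[
A_s(P_\theta,Q)\le(e^{-2}+o(1))\,a+1-(1-s)a\le1-a/2 .
\]
Thus $-\log\kappa_\alpha(s)=\Theta(s^b)$. By Theorem~\ref{smallest}, the smallest query complexity at volume $1/K$ is $\Theta((\log K)^b)$. The volume still characterizes learnability, although the $\Omega(\log\frac1\gamma)$ lower bound fails. By Remark~\ref{kl}, this family is not within bounded Kullback--Leibler divergence of any law.
\end{example}

\section{Conclusions and Future Directions}

The generalized maximin volume characterizes learnability over exactly the comparable diffuse noise families. Over any other comparable family, no criterion of finite rank can replace it. We have also found the optimal lower bound in terms of the volume for each noise family at constant confidence, and the optimal upper bound for arbitrary bounded noise.

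Two questions remain. Corollary~\ref{unknown} concerns classes that contain every choice of noise from a family with several laws per mean. For those particular classes its hypothesis is sufficient, and we have not shown that it is necessary. It is also natural to ask whether a similar dichotomy holds for the adversarial setting of \citet{hw2}.

\begin{thebibliography}{99}
\bibitem[Amin et al.(2011)]{amin} K. Amin, M. Kearns, and U. Syed. Bandits, query learning, and the haystack dimension. \emph{COLT}, 2011.
\bibitem[Augustin(1978)]{augustin} U. Augustin. \emph{Noisy Channels}. Habilitation thesis, Universit\"at Erlangen-N\"urnberg, 1978.
\bibitem[Aziz et al.(2018)]{aziz} M. Aziz, J. Anderton, E. Kaufmann, and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. \emph{ALT}, 2018.
\bibitem[Bartle et al.(1955)]{bds} R. G. Bartle, N. Dunford, and J. Schwartz. Weak compactness and vector measures. \emph{Canadian Journal of Mathematics}, 7, 1955.
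\bibitem[Beros(2013)]{beros} A. Beros. Learning theory in the arithmetic hierarchy. arXiv:1302.7069, 2013.
\bibitem[Brukhim et al.(2025)]{brukhim} N. Brukhim, A. Pacchiano, M. Dud\'ik, and R. Schapire. On the hardness of bandit learning. \emph{COLT}, 2025. arXiv:2506.14746.
\bibitem[Chen et al.(2024)]{chen} F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. \emph{NeurIPS}, 2024. arXiv:2410.05117.
\bibitem[Even-Dar et al.(2006)]{edmm} E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem[Foster et al.(2021)]{foster} D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
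\bibitem[Gallager(1965)]{gallager} R. G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Transactions on Information Theory}, 11, 1965.
\bibitem[Gong and Sellke(2023)]{gs} X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.
\bibitem[Grossman and Moshkovitz(2016)]{gm} O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. \emph{FOCS}, 2016.
\bibitem[Hanneke and Wang(2025)]{hw} S. Hanneke and K. Wang. A complete characterization of learnability for stochastic noisy bandits. \emph{ALT}, 2025. arXiv:2410.09597.
\bibitem[Hanneke and Wang(2026)]{hw2} S. Hanneke and K. Wang. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200, 2026.
\bibitem[Hanneke and Yang(2023)]{hy} S. Hanneke and L. Yang. Bandit learnability can be undecidable. \emph{COLT}, 2023.
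\bibitem[Kechris(1995)]{kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[Nakibo\u{g}lu(2019)]{nak} B. Nakibo\u{g}lu. The R\'enyi capacity and center. \emph{IEEE Transactions on Information Theory}, 65, 2019. arXiv:1608.02424.
\bibitem[Ren et al.(2019)]{ren} W. Ren, J. Liu, and N. B. Shroff. Exploring $k$ out of top $\rho$ fraction of arms in stochastic bandits. \emph{AISTATS}, 2019.
\end{thebibliography}

\appendix
\section{Auxiliary Lemmas}

The first lemma belongs to the classical theory of weakly compact sets of measures \citep{bds}. We include a proof.

\begin{lemma}\label{disjoint}
If $\cW$ is not uniformly dominated, then there are $c>0$, laws $P_1,P_2,\dots\in\cW$ and disjoint Borel sets $B_n$ with $P_n(B_n)\ge c$ for all $n$.
\end{lemma}

\begin{proof}
There is an $\varepsilon>0$ such that, for every $Q$ and $\eta>0$, some $P\in\cW$ and Borel set $D$ satisfy $Q(D)\le\eta$ and $P(D)>\varepsilon$. Otherwise some $Q_j$ and $\eta_j$ would work for $\varepsilon=1/j$, for each $j$, and $\sum_j2^{-j}Q_j$ would dominate $\cW$ uniformly.

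Apply this repeatedly, at step $n\ge2$ with $Q$ the average of $P_1,\dots,P_{n-1}$. We obtain $P_n$ and $D_n$ with $P_n(D_n)>\varepsilon$ and $P_i(D_n)\le\varepsilon2^{-n}$ for all $i<n$. The sets $B_n=D_n\setminus\bigcup_{j>n}D_j$ are disjoint, and $P_n(B_n)\ge\varepsilon/2$.
\end{proof}

\begin{lemma}[{\citealp[Theorem 22.4]{kechris}}]\label{borel}
The finite levels of the Borel hierarchy on $\{0,1\}^\NN$ are distinct. That is, for every $r$, some subset of $\{0,1\}^\NN$ has finite rank but does not have rank at most $r$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1]{nak}}]\label{renyi}
The R\'enyi capacity and the R\'enyi radius of any nonempty set $\cW$ of laws are equal. At order $1-s\in(0,1)$, this states that
\[
\inf_\mu\int\Big(\sum_P\mu(P)(dP)^{1-s}\Big)^{1/(1-s)}=\Big(\sup_Q\inf_{P\in\cW}A_s(P,Q)\Big)^{1/(1-s)},
\]
where $\mu$ ranges over finitely supported distributions on $\cW$.
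\end{lemma}

\begin{lemma}[{\citealp{edmm}}]\label{median}
Given $k$ arms with rewards in $[0,1]$, $\varepsilon\in(0,1)$ and $\eta\in(0,1/2)$, median elimination always makes $O(k\varepsilon^{-2}\log(1/\eta))$ pulls. With probability at least $1-\eta$, it returns an arm whose mean is within $\varepsilon$ of the best of the $k$.
\end{lemma}

\begin{lemma}\label{bern}
Let $a,b\in[1/4,3/4]$, $r\sim\Ber(a)$ and $\xi=(r-a)/(a(1-a))$, and let $\Ber_a(\cdot)$ denote the mass function of $\Ber(a)$. Then $\EE\xi=0$, $\EE\xi^2\le6$, and
\[
\log\frac{\Ber_b(r)}{\Ber_a(r)}\ge(b-a)\xi-16(b-a)^2 .
\]
\end{lemma}

\begin{proof}
We have $\EE\xi^2=1/(a(1-a))\le16/3$ and $|\xi|\le4$. The ratio equals $1+(b-a)\xi$ and is at least $1/3$. Now use $\log(1+u)\ge u-u^2$, which holds for $u\ge-2/3$.
\end{proof}

\end{document}
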